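\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,booktabs,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{proposition}{\textbf{Proposition}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{remark}{\textbf{Remark}}
\newenvironment{proof}{{\noindent\it \textbf{Proof}:} }{\hfill $\square$\par}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{The Order of the Error Coefficients of Griesmer Optimal Linear Codes for Almost All Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Among linear codes with the same length, dimension and minimum distance, the asymptotic frame error rate (AFER) is governed by the error coefficient, which counts the codewords of minimum weight. Guan, Li, Luo, Ma and Wang gave five iterative lower bounds on this number for Griesmer optimal codes and evaluated them for binary codes of dimension at most $5$.

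We determine its order of magnitude for almost all lengths, over every finite field. For every $\varepsilon>0$ there is a constant $c>0$, depending only on $q$ and $\varepsilon$, such that in each dimension $k$, outside a proportion $\varepsilon$ of the lengths modulo $(q^k-1)/(q-1)$, every Griesmer optimal code has at least $cq^k$ codewords of minimum weight. This follows from a closed-form bound that holds under a condition on the $q$-adic digits of the minimum distance $d$. Exceptional lengths do exist. For large $d$, we also find the smallest error coefficient of a Solomon--Stiffler code. With known classifications, this gives AFER-optimal codes for exponentially many classes of lengths as $k$ grows. Finally, we correct three values reported in dimension $5$.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{n} $[n,k,d]_q$ code is a subspace $C$ of $\F_q^n$ of dimension $k$ whose least nonzero Hamming weight is $d$. Its length satisfies the Griesmer bound \cite{Griesmer,SS}
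\[
n\ge g_q(k,d):=\sum_{i=0}^{k-1}\left\lceil d/q^i\right\rceil .
\]
The difference $r=n-g_q(k,d)$ is the \emph{defect} of $C$. The code is a \emph{Griesmer code} if $r=0$, and it is \emph{Griesmer optimal} if $n<g_q(k,d+1)$. For fixed $q$ and $k$, every sufficiently long code with the largest possible minimum distance is Griesmer optimal \cite{SS}.

The parameters $n,k,d$ do not determine how well a code performs. On the Gaussian channel at high signal-to-noise ratio, the frame error rate of a binary code under maximum likelihood decoding is asymptotically proportional to its \emph{error coefficient} $A_d(C)$, the number of codewords of weight $d$. Let $e(n,k,q)$ be the least error coefficient among the $[n,k]_q$ codes of largest minimum distance. Following Abdullah and Mow \cite{AM}, a code attaining it is called \emph{AFER-optimal}.

Sol\'e et al.\ \cite{Sole} bounded the error coefficient by linear programming, and Li et al.\ \cite{LLSL} did so by shortening and extension. Guan, Li, Luo, Ma and Wang \cite[Theorem 9]{GLLMW} then obtained five lower bounds for Griesmer optimal codes, each expressed through error coefficients in smaller dimensions. They evaluated these bounds for $q=2$ and $k\le5$. To see what iteration gives for large $k$, write
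\begin{equation}\label{eq:digits}
d=sq^{k-1}-\sum_{i=0}^{k-2}\lambda_iq^i,\qquad s=\lceil d/q^{k-1}\rceil,\quad 0\le\lambda_i\le q-1 .
\end{equation}
For a Griesmer code, repeated use of the first of the five bounds yields
\begin{equation}\label{eq:old}
A_d(C)\ge(q-1)\sum_{j=0}^{k-1}\prod_{i<j}(q-\lambda_i).
\end{equation}
For typical digits the right side is $(q!)^{k/q+o(k)}$, which is $2^{k/2+o(k)}$ when $q=2$.

Divisibility offers a second approach. If a high power of $q$ divides $d$, then the weights of a Griesmer code are highly divisible. This was proved by Dodunekov and Manev \cite{DM} for $q=2$ and by Ward \cite{Ward} for prime $q$, and the sharp form for all $q$ appears in \cite{DZ,Zhang}. Comparison with the average weight then shows that most codewords have weight $d$, provided that the divisor is large compared with $\sum_i\lambda_i$. This sum is typically of order $k$, so the argument covers a vanishing proportion of all lengths. To our knowledge, the growth of $e(n,k,q)$ with $k$ has not been determined for typical $n$.

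\textbf{Our Contributions}

Put $v_k=(q^k-1)/(q-1)$.
\begin{enumerate}
\item We bound the \emph{proportion} of minimum-weight codewords independently of the dimension. Let $C$ be Griesmer optimal with defect $r$. Suppose that the digits $\lambda_i$ contain a run of $N\ge(r+1)(10r+42)$ zeros starting at position $b$, and that three consecutive zeros recur after it in the sense of Definition~\ref{def:regular}. Theorem~\ref{thm:main} states that
\[
A_d(C)\ge q^{k-b-N}.
\]
Most digit strings satisfy this condition with $b$ and $N$ independent of $k$. Hence $A_d(C)\ge c(q,\varepsilon)\,q^k$ outside a proportion $\varepsilon$ of the lengths modulo $v_k$ (Theorem~\ref{thm:almost}). This is best possible up to the constant, and it exceeds \eqref{eq:old} by a factor exponential in $k$ for typical digits. Our constant is very small, so this result does not replace the bounds of \cite{GLLMW} in small dimensions.

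\item We find the least error coefficient of a Solomon--Stiffler code whenever $s\ge\sum_i\lambda_i\ge1$ (Theorem~\ref{thm:SS}). It equals $e(g_q(k,d),k,q)$ if all digits are $0$ or $1$ and, when $q=2$, no two ones are adjacent (Theorem~\ref{thm:exact}). We also prove that, for $s_1\ge1$, the binary AFER-optimal codes of dimension $5$ and lengths $31s_1+7$, $31s_1+8$, $31s_1+9$ have error coefficients $4$, $12$, $26$. The values given in \cite{GLLMW} are $5$, $13$, $27$.
\end{enumerate}

Like \cite{GLLMW}, we work with chains of residual codes. The new ingredient is to carry a truncated average of the weights along the chain. The relevant bound on this average contracts at each triple of zero digits, so the losses do not accumulate as $k$ grows.

\textbf{Organization}

Section~\ref{sec:pre} collects notation and known results. Section~\ref{sec:bounds} proves the lower bounds and discusses their exceptions. Section~\ref{sec:exact} contains the exact values, and Section~\ref{sec:end} lists open questions.

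\section{Preliminaries}\label{sec:pre}

\subsection{Basics of linear codes}

The \emph{effective length} $n(C)$ of a linear code $C$ is the size of its support. For a subcode $W\subseteq C$, let $\Upsilon_W$ be the map that deletes the coordinates in the support of $W$. The image $\Upsilon_W(C)$ is the \emph{residual code} of $C$ at $W$. Each coordinate in the support of $W$ is uniformly distributed on every coset of $W$. Hence, for $y\in C$,
\begin{equation}\label{eq:coset}
\frac1{|W|}\sum_{x\in y+W}wt(x)=wt(\Upsilon_W(y))+\Big(1-\frac1q\Big)n(W).
\end{equation}

Given $k\ge2$ and $d\ge1$, we call $\bm\lambda=(\lambda_0,\dots,\lambda_{k-2})$ in \eqref{eq:digits} the \emph{anti-expansion vector}, as in \cite{GLLMW}. We set $\lambda_i=0$ for $i\ge k-1$, and $d_i=\lceil d/q^i\rceil$ for $i\ge0$. Then $g_q(m,d_i)=d_i+\dots+d_{i+m-1}$, which is $0$ for $m=0$, and
\begin{equation}\label{eq:di}
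d_i=q^md_{i+m}-\sum_{j=0}^{m-1}\lambda_{i+j}q^j\qquad(i+m\le k-1).
\end{equation}

\subsection{Bounds on linear codes}

By \eqref{eq:digits}, an $[n,k,d]_q$ code of defect $r$ has length
\begin{equation}\label{eq:length}
n=sv_k-\sum_{i=0}^{k-2}\lambda_iv_{i+1}+r .
\end{equation}
The difference $g_q(k,d+1)-g_q(k,d)$ is the number of $i\in\{0,\dots,k-1\}$ with $q^i\mid d$. So the code is Griesmer optimal if and only if $r\le k-1$ and $q^r\mid d$. In that case $\lambda_0=\dots=\lambda_{r-1}=0$.

\begin{lemma}\label{lem:classical}
Let $C$ be a linear code of dimension $m\ge1$ whose nonzero weights are at least $\delta$, and let $x\in C$ have weight $w>0$.

(1) (\cite[Section 2.7]{HP}) If $\delta-(1-1/q)w>0$, then $\Upsilon_{\langle x\rangle}(C)$ has dimension $m-1$ and its nonzero weights are at least $\delta-(1-1/q)w$.

(2) (Modified Griesmer bound, \cite{MS}) $n(C)\ge g_q(m-1,\delta)+\lceil w/q^{m-1}\rceil$.
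\end{lemma}

\subsection{Finite geometry}

We identify a code with the multiset of points of $PG(k-1,q)$ given by the nonzero columns of a generator matrix, and a codeword with its message $x\in\F_q^k$. Let $\cP_k$ be the set of all $v_k$ points. For a subspace $V\subseteq\F_q^k$ of codimension $u\ge1$, let $\cP(V)$ be the set of the $v_u$ points orthogonal to $V$. These points contribute
\begin{equation}\label{eq:flat}
q^{u-1}\big(1-1_V(x)\big)
\end{equation}
to the weight of $x$, where $1_V$ is the indicator function of $V$.

\begin{lemma}(Bose and Burton, \cite{BB})\label{lem:BB}
Let $0\le r\le m-1$. A set of points of $PG(m-1,q)$ that meets every subspace of projective dimension $r$ has at least $v_{m-r}$ points.
\end{lemma}

\subsection{Solomon--Stiffler codes}

Let $h=\sum_i\lambda_i$, and let $u_1\le\dots\le u_h$ be the list in which $i+1$ occurs $\lambda_i$ times. A code is of \emph{Solomon--Stiffler (SS) type} if its multiset is $s\cP_k-\sum_{j=1}^h\cP(V_j)$, where $V_j$ has codimension $u_j$. Such a code is a $[g_q(k,d),k,d]_q$ code \cite{SS}. If $s\ge h$, then every choice of the $V_j$ gives nonnegative multiplicities, and hence a code. The following classification is used only in Theorem~\ref{thm:exact}.

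\begin{lemma}(Helleseth \cite{Hel} for $q=2$; Landjev and Storme \cite{LS} for $q\ge3$)\label{lem:class}
Let $k\ge3$. Suppose that $u_{j+1}-u_j\ge2$ for all $j$ if $q=2$, and that $u_{j+1}-u_j\ge1$ for all $j$ if $q\ge3$. Then every $[g_q(k,d),k,d]_q$ code is of SS type.
\end{lemma}

\section{Dimension-free bounds for error coefficients of Griesmer optimal linear codes}\label{sec:bounds}

We first study how weights behave along chains of residual codes. We use this to find a residual code in which nearly all codewords have minimum weight, and then lift a fixed proportion of them to the original code. The parameters $q$, $k$ and $d$ are fixed until Section~\ref{sec:almost}.

\subsection{Chains of residual codes}

\begin{definition}
For integers $0\le i\le k$ and $\rho$, let $\cF(i,\rho)$ be the family of linear codes $C$ of dimension $k-i$ whose nonzero weights are at least $d_i$ and which satisfy $n(C)\le g_q(k-i,d_i)+\rho$. For such a code, the \emph{excess} of $x\in C$ is $f_C(x)=wt(x)-d_i$ if $x\ne0$, and $f_C(0)=0$. For $M>0$, put
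\[
T(C,M)=\frac1{|C|}\sum_{x\in C}\min\{f_C(x),M\}.
\]
An $m$-dimensional subcode $W$ of $C$ is \emph{admissible} if $\Upsilon_W(C)$ has dimension $k-i-m$ and its nonzero weights are at least $d_{i+m}$.
\end{definition}

By the Griesmer bound, $\cF(i,\rho)$ is empty for $\rho<0$. For an admissible $W$, put $\kappa=n(W)-g_q(m,d_i)\ge0$. Then
\begin{equation}\label{eq:kappa}
\Upsilon_W(C)\in\cF(i+m,\rho-\kappa),\qquad\text{and hence}\qquad 0\le\kappa\le\rho .
\end{equation}
The preimage in $C$ of an admissible subcode of $\Upsilon_W(C)$ is admissible, and it gives the same residual code. By Lemma~\ref{lem:classical}(1), a nonzero codeword of least weight spans an admissible subcode. Therefore $C$ has admissible subcodes of every dimension from $0$ to $k-i$.

\begin{lemma}\label{lem:descent}
Let $W$ be an admissible subcode of dimension $m$ of $C\in\cF(i,\rho)$. Then
\[
T(C,M)\le T(\Upsilon_W(C),M)+m+\rho .
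\]
\end{lemma}
\begin{proof}
Put $C'=\Upsilon_W(C)$ and $\theta=d_{i+m}-d_i+(1-1/q)n(W)$. By \eqref{eq:kappa},
\[
\theta=\sum_{j=i}^{i+m-1}\Big(d_{j+1}-\frac{d_j}q\Big)+\Big(1-\frac1q\Big)\kappa\le m+\rho .
\]
By \eqref{eq:coset}, the average of $f_C$ on a coset $y+W\ne W$ equals $f_{C'}(\Upsilon_W(y))+\theta$. Its average on $W$ equals $(1-1/q)n(W)-d_i+d_i/q^m\le\theta$. So on every coset $y+W$, the average of $\min\{f_C,M\}$ is at most $\min\{f_{C'}(\Upsilon_W(y)),M\}+m+\rho$. The cosets correspond bijectively to the codewords of $C'$, and averaging over them proves the lemma.
\end{proof}

Excluding weights by means of residual codes is a classical technique; see \cite[Section 2.7]{HP} and, recently, \cite{LZCL}. We need a version in which a weight in a certain interval uses up one unit of defect.

\begin{lemma}\label{lem:gap}
Let $C\in\cF(i,\rho)$, and let $m\ge1$ satisfy $i+m\le k-1$ and $\lambda_{i+m-1}=0$. Put $\mu=\sum_{j=0}^{m-1}\lambda_{i+j}q^j$. Suppose that some $x\in C$ satisfies
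\[
\mu<f_C(x)<\frac{q^m-\mu}{q-1},
\]
as is the case if $\mu<f_C(x)\le q^{m-1}$. Then $C$ has an admissible subcode $W$ of dimension $m$ with $\Upsilon_W(C)\in\cF(i+m,\rho-1)$.
\end{lemma}
\begin{proof}
The stated special case is covered because $\mu<q^{m-1}$. Put $a=f_C(x)$. By \eqref{eq:di}, $d_i=q^md_{i+m}-\mu$, and so
\[
d_i-\Big(1-\frac1q\Big)wt(x)=\frac{d_i-(q-1)a}{q}>q^{m-1}(d_{i+m}-1)\ge0 .
\]
Take the residual code at $\langle x\rangle$, and then take $m-1$ further residual codes, each at a nonzero codeword of least weight. By Lemma~\ref{lem:classical}(1), the result has dimension $k-i-m$ and its nonzero weights exceed $d_{i+m}-1$. Thus it is $\Upsilon_W(C)$ for an admissible subcode $W$ of dimension $m$ containing $x$.

Since $a>\mu$ and $\lambda_{i+m-1}=0$, we have $wt(x)>q^md_{i+m}=q^{m-1}d_{i+m-1}$. Lemma~\ref{lem:classical}(2), applied to $W$, gives $n(W)\ge g_q(m,d_i)+1$. The claim follows from \eqref{eq:kappa}.
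\end{proof}

\subsection{A bound on the truncated average}

\begin{definition}\label{def:regular}
Let $b\ge0$ and $N\ge1$ be integers. The vector $\bm\lambda$, extended by zeros, is \emph{$(b,N)$-regular} if the following conditions hold.

(R1) $\lambda_b=\lambda_{b+1}=\dots=\lambda_{b+N-1}=0$.

(R2) For every integer $t\ge0$, there is an integer $p$ with $t\le p\le1.05\,t+N$ and $\lambda_{b+p}=\lambda_{b+p+1}=\lambda_{b+p+2}=0$.
\end{definition}

The average excess of a Griesmer code is typically of order $k$. The next proposition shows that under (R2) the truncated average has a bound that does not involve $k$.

\begin{proposition}\label{prop:T}
Assume (R2), and put $\omega(t)=t+20N+40$. For all integers $\rho,J\ge0$ and $b\le i\le k$, every $C\in\cF(i,\rho)$ satisfies
\[
T(C,q^J)\le200\cdot3^\rho\,q^{J/2}\,\omega(i-b+J).
\]
\end{proposition}
\begin{proof}
Let $B_\rho\ge0$ be the least constant such that $T(C,q^J)\le B_\rho q^{J/2}\omega(i-b+J)$ for all such $i$, $J$ and $C$, and put $B_{-1}=0$. Lemma~\ref{lem:descent} with $W=C$ gives $T(C,M)\le k+\rho$, so $B_\rho$ is finite. We claim that
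\begin{equation}\label{eq:B}
B_\rho\le\rho+2+\max\{0.99\,B_\rho,\ 2.05\,B_{\rho-1}\}.
\end{equation}
This implies $B_\rho\le\max\{100(\rho+2),\ \rho+2+2.05B_{\rho-1}\}$, and induction then gives $B_\rho\le200\cdot3^\rho$.

To prove \eqref{eq:B}, fix $C\in\cF(i,\rho)$ and $J$. Since $T(C,1)\le1$, we may assume $J\ge1$. Put $t=i-b+J$, choose $p$ by (R2), and set $m=p+1-t\ge1$ and $i'=i+m$. Then $i'-b+J=p+1$, and
\[
\lambda_{i'+J-1}=\lambda_{i'+J}=\lambda_{i'+J+1}=0,\qquad \omega(p+2)\le1.05\,\omega(t).
\]
Moreover $m+J+2\le p+3\le2\omega(t)$. By Lemma~\ref{lem:descent}, every admissible $W\subseteq C$ of dimension at most $m+J+2$ satisfies
\begin{equation}\label{eq:step}
T(C,q^J)\le T(\Upsilon_W(C),q^J)+(\rho+2)\,\omega(t).
\end{equation}
If $i'+J+2\ge k$, we take $W=C$, and the first term on the right vanishes. Otherwise, let $C'\in\cF(i',\rho)$ be the residual code of $C$ at an admissible subcode of dimension $m$. There are two cases.

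\textbf{Case A:} No excess in $C'$ lies strictly between $q^{J-1}$ and $q^{J+1}$. For every $a$ outside this open interval,
\[
(q+1)\min\{a,q^J\}=q\min\{a,q^{J-1}\}+\min\{a,q^{J+1}\}.
\]
Consequently,
\[
T(C',q^J)=\frac{q\,T(C',q^{J-1})+T(C',q^{J+1})}{q+1}
\le\frac{2\sqrt q}{q+1}\,B_\rho\, q^{J/2}\omega(p+2)\le0.99\,B_\rho\, q^{J/2}\omega(t).
\]
The last step uses $2\sqrt q/(q+1)\le2\sqrt2/3$ and $1.05\cdot2\sqrt2/3=0.7\sqrt2<0.99$.

\textbf{Case B:} Some excess in $C'$ lies strictly between $q^{J-1}$ and $q^{J+1}$. We apply Lemma~\ref{lem:gap} to $C'$ with $J+2$ in place of $m$. The three zero digits give $\mu<q^{J-1}$, so its hypothesis holds. We obtain a code $C''\in\cF(i'+J+2,\rho-1)$, which is the residual code of $C$ at an admissible subcode of dimension $m+J+2$. Since $J+1\le\omega(t)$,
\[
T(C'',q^J)\le B_{\rho-1}\,q^{J/2}\omega(p+3+J)\le2.05\,B_{\rho-1}\,q^{J/2}\omega(t).
\]

Inserting these estimates in \eqref{eq:step} proves \eqref{eq:B}.
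\end{proof}

\subsection{The closed-form lower bound}

It is well known that a Griesmer code is spanned by its minimum-weight codewords; see \cite[Section 2.7]{HP}. We need the following extension to positive defect.

\begin{lemma}\label{lem:span}
Let $q^r\mid d$, and let $U$ be a linear code of dimension $m\ge r+1$ whose nonzero weights are at least $d$. Suppose that $n(U)\le g_q(m,d)+r$. Then, for every subcode $W$ of codimension $r+1$, the set $U\setminus W$ contains a codeword of weight $d$.
\end{lemma}
\begin{proof}
Suppose not. Append to $U$ the $v_m-v_{r+1}$ points of $\cP_m\setminus\cP(W)$. By \eqref{eq:flat}, nonzero codewords in $W$ gain weight $q^{m-1}$, and codewords outside $W$ gain $q^{m-1}-q^r$. The new code therefore has minimum distance at least $d^*=d+q^{m-1}-q^r+1$. Its effective length is at most $g_q(m,d)+v_m-v_{r+1}+r$. Since $q^r\mid d$,
\[
\left\lceil\frac{d^*}{q^j}\right\rceil=
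\begin{cases}
d_j+q^{m-1-j}-q^{r-j}+1,&0\le j\le r,\\
d_j+q^{m-1-j},&r<j\le m-1.
\end{cases}
\]
Hence $g_q(m,d^*)=g_q(m,d)+v_m-v_{r+1}+r+1$, which contradicts the Griesmer bound.
\end{proof}

\begin{theorem}\label{thm:main}
Let $C$ be a Griesmer optimal $[n,k,d]_q$ code of defect $r$. If its anti-expansion vector is $(b,N)$-regular and $N\ge(r+1)(10r+42)$, then
\[
A_d(C)\ge q^{k-b-N}.
\]
\end{theorem}
\begin{proof}
We may assume $k>b+N$. Put $\ell=\lfloor N/(r+1)\rfloor$, so that $\ell\ge10r+42$.

\textbf{Step 1:} We find a residual code with no small positive excess. We have $C\in\cF(0,r)$, and we start with its residual code at an admissible subcode of dimension $b$. Suppose that the current code lies in $\cF(b+j\ell,r-j)$, where $0\le j\le r$, and has an excess in the interval $(0,q^{\ell-1}]$. By (R1) and $b+(j+1)\ell\le b+N\le k-1$, Lemma~\ref{lem:gap} applies with $m=\ell$ and $\mu=0$. It gives a residual code in $\cF(b+(j+1)\ell,r-j-1)$, which becomes the current code.

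This family is empty when $j=r$, so the process stops at some $j\le r$. We obtain an admissible subcode $W\subseteq C$ of dimension $i=b+j\ell$ such that every positive excess in $C'=\Upsilon_W(C)$ exceeds $q^{\ell-1}$. Note that
\begin{equation}\label{eq:i}
i+r+2\le i+\ell\le b+N<k .
\end{equation}

\textbf{Step 2:} We bound the proportion $\beta$ of codewords of $C'$ with positive excess. We have $i-b+\ell-1\le N$ and $\omega(N)\le22N\le22(r+1)(\ell+1)$. Proposition~\ref{prop:T} gives
\[
\beta\le q^{1-\ell}\,T(C',q^{\ell-1})\le4400\cdot3^r(r+1)(\ell+1)\,q^{-(\ell-1)/2}.
\]
Since $(3q)^r(r+1)\le(6q)^r\le q^{4r}$ and $(\ell-1)/2>4r$, it follows that
\[
4q^r\beta\le17600\,(\ell+1)\,2^{4r-(\ell-1)/2}\le17600\,(10r+43)\,2^{-r-20.5}<1 .
\]
Here we used that the middle expression decreases with $\ell$.

\textbf{Step 3:} We return to $C$. Let $S$ be the set of nonzero codewords of $C'$ that have positive excess or are images of codewords of $C$ of weight $d$. We claim that $S$ meets every subcode $U'\subseteq C'$ of dimension $r+1$.

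This is clear if $U'$ contains a codeword of positive excess. Otherwise all nonzero weights of $U'$ equal $d_i$, and averaging the weights gives $n(U')=d_i(1+q^{-1}+\dots+q^{-r})\le g_q(r+1,d_i)$. By \eqref{eq:kappa}, the preimage $U$ of $U'$ in $C$ satisfies
\[
n(U)=n(W)+n(U')\le g_q(i+r+1,d)+r .
\]
Since $C$ is Griesmer optimal, $q^r\mid d$. Lemma~\ref{lem:span} gives a codeword of weight $d$ in $U\setminus W$, and its image lies in $S\cap U'$. This proves the claim.

The set $S$ is closed under multiplication by nonzero scalars, so Lemma~\ref{lem:BB} gives $|S|\ge q^{k-i-r}-1$. By Step 2 and \eqref{eq:i},
\[
A_d(C)\ge|S|-\beta q^{k-i}\ge\frac34\,q^{k-i-r}-1\ge q^{k-i-r-1}\ge q^{k-b-N}.
\]
\end{proof}

\subsection{Almost all lengths}\label{sec:almost}

\begin{theorem}\label{thm:almost}
For every prime power $q$ and every $\varepsilon>0$, there is a constant $c=c(q,\varepsilon)>0$ with the following property. For each $k\ge2$, there is a set of at most $\varepsilon v_k$ residue classes modulo $v_k$ such that every Griesmer optimal $[n,k,d]_q$ code $C$ with $n$ outside these classes satisfies
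\[
A_d(C)\ge c\,q^k .
\]
In particular, $cq^k\le e(n,k,q)<q^k$ for all $n\ge(q-1)(k-1)v_k$ outside these classes.
\end{theorem}
\begin{proof}
Choose an integer $R\ge0$ with $q^{-R}\le\varepsilon/2$, and put $\eta=\varepsilon/(4R+4)$. Choose an integer $N\ge(R+1)(10R+42)$, and then an integer $K\ge1$, such that
\[
\sum_{t\ge0}(1-q^{-3})^{(N+t/20)/3}\le\eta,\qquad(1-q^{-N})^K\le\eta .
\]
These choices do not depend on $k$. We show that $c=q^{-KN}$ has the required property.

Take $\bm\lambda$ uniformly at random from $\{0,\dots,q-1\}^{k-1}$, and let $b$ be the least nonnegative multiple of $N$ for which (R1) holds. Then $b\ge KN$ with probability at most $\eta$. Conditionally on the value of $b$, the digits $\lambda_j$ with $j\ge b$ are independent, and each vanishes with probability at least $1/q$.

For a given $t$, at least $(N+t/20)/3$ integers $p\equiv t\pmod3$ satisfy $t\le p\le1.05t+N$, and their triples of digits are disjoint. By the union bound over $t$, (R2) fails with probability at most $\eta$. So all but at most $2\eta q^{k-1}$ vectors $\bm\lambda$ are $(b,N)$-regular for some $b\le(K-1)N$.

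By \eqref{eq:length}, the residue of $n$ modulo $v_k$ is determined by the pair $(\bm\lambda,r)$. Theorem~\ref{thm:main} gives $A_d(C)\ge cq^k$ unless $r>R$ or $\bm\lambda$ is one of the exceptional vectors. A Griesmer optimal code has $\lambda_0=\dots=\lambda_{r-1}=0$. Hence the number of pairs to be excluded is at most
\[
\sum_{r>R}q^{k-1-r}+(R+1)\cdot2\eta q^{k-1}\le\varepsilon q^{k-1}\le\varepsilon v_k .
\]

Finally, let $n\ge(q-1)(k-1)v_k$, and let $d$ be the largest integer with $g_q(k,d)\le n$. Then $s\ge(q-1)(k-1)\ge h$, so an SS-type code of minimum distance $d$ exists. Thus the $[n,k]_q$ codes of largest minimum distance are Griesmer optimal.
\end{proof}

\begin{remark}
The constant must tend to $0$ with $\varepsilon$. Let $r\le k-1$ and $q^r\mid d$, and append $r$ linearly independent columns to a Griesmer code. The result is Griesmer optimal, and its codewords of weight $d$ vanish on the new coordinates. Hence $e(n,k,q)<q^{k-r}$ for all large $n$ in $q^{k-1-r}$ of the $v_k$ residue classes.
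\end{remark}

The next construction shows that (R2) cannot be omitted from Theorem~\ref{thm:main}, even for Griesmer codes. Its anti-expansion vector satisfies (R1) with $b=0$ and $N=j$, yet for fixed $j$ the proportion of minimum-weight codewords decays exponentially in $k$.

\begin{proposition}\label{prop:exception}
Let $j,t\ge1$ and $\sigma\ge2t$ be integers, and put $k=j+2t$ and $d=\sigma2^{k-1}+2^j$. There is a $[g_2(k,d),k,d]_2$ code $C$ with
\[
A_d(C)\le2^k\,(3/4)^{\lfloor t/(2^j-1)\rfloor}.
\]
\end{proposition}
\begin{proof}
Write messages as $x=(a,x_1,\dots,x_t)$ with $a\in\F_2^j$ and $x_l\in\F_2^2$. Choose nonzero $a_1,\dots,a_t\in\F_2^j$ so that each nonzero vector occurs at least $\tau=\lfloor t/(2^j-1)\rfloor$ times. The subspaces
\[
V=\{a=0\},\qquad X_l=\{a\in\{0,a_l\},\ x_l=0\},\qquad Y_l=\{a=0,\ x_l=0\}
\]
have codimensions $j$, $j+1$ and $j+2$. Let $C$ be given by the multiset
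\[
\sigma\cP_k-2(t-1)\cP(V)+\sum_{l=1}^t\big(\cP(Y_l)-\cP(X_l)\big).
\]
The multiplicities are nonnegative, because $\sigma\ge2t$ and $\cP(X_l)\subseteq\cP(Y_l)$. The length is $\sigma v_k+2^{j+1}+2t-2=g_2(k,d)$. By \eqref{eq:flat}, the weight of $x\ne0$ is
\[
\sigma2^{k-1}+2^j\cdot
\begin{cases}
|\{l:x_l\ne0\}|,&a=0,\\
1+|\{l:a_l=a,\ x_l=0\}|,&a\ne0.
\end{cases}
\]
So the minimum distance is $d$. For each $a\ne0$, at most $4^t(3/4)^\tau$ messages have weight $d$. For $a=0$ there are $3t\le3^t\le4^t(3/4)^\tau$ of them. Summing over the $2^j$ values of $a$ completes the proof.
\end{proof}

\section{AFER-optimal linear codes with special parameters}\label{sec:exact}

\subsection{AFER-optimal codes of Solomon--Stiffler type}

Assume $h\ge1$. With $u_1\le\dots\le u_h$ as in Section~\ref{sec:pre}, define
\[
E_q(k,\bm\lambda)=q^k-q^{k-u_1}-\sum_{j=2}^h\Big(q^{k-u_j}-q^{\max\{0,\,k-u_1-u_j\}}\Big).
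\]
Minimizing the error coefficient of an SS-type code amounts to maximizing the size of a union of subspaces with given codimensions. For hyperplanes, see \cite{Ali}. Our construction uses graphs of linear maps, as in the lifting of rank-metric codes \cite{SKK}, and chooses the maps greedily, as in the proof of Kraft's inequality.

\begin{theorem}\label{thm:SS}
Let $h\ge1$. Every $[g_q(k,d),k,d]_q$ code $C$ of SS type satisfies $A_d(C)\ge E_q(k,\bm\lambda)$. If $s\ge h$, then equality holds for some code of SS type.
\end{theorem}
\begin{proof}
By \eqref{eq:flat}, a message $x\ne0$ has weight $d+\sum_jq^{u_j-1}1_{V_j}(x)$. Hence
\begin{equation}\label{eq:union}
A_d(C)=q^k-\Big|\bigcup_{j}V_j\Big|\ge q^k-|V_1|-\sum_{j\ge2}|V_j\setminus V_1|\ge E_q(k,\bm\lambda),
\end{equation}
where we used $\dim(V_j\cap V_1)\ge\max\{0,k-u_1-u_j\}$.

We now construct subspaces for which both inequalities are equalities. Put $u=u_1$. Identify $\F_q^k$ with the space of pairs $(\alpha,\gamma)$ of polynomials in $\F_q[z]$ with $\deg\alpha<u$ and $\deg\gamma<k-u$. Choose polynomials $a_2,\dots,a_h$ of degree less than $k$, one after another, so that
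\[
a_l\not\equiv a_j\pmod{z^{u_j-u+1}}\qquad(2\le j<l\le h).
\]
This is possible because each value occurs at most $q-1$ times among the $u_j$. Indeed, the proportion of polynomials excluded at any step is at most $\sum_{j\ge2}q^{-(u_j-u+1)}<(q-1)\sum_{i\ge1}q^{-i}=1$.

Let $V_1=\{\alpha=0\}$. For $j\ge2$, put $m_j=\min\{u_j,k-u\}$ and
\[
V_j=\{(\alpha,\gamma):\ \deg\alpha<m_j-u_j+u,\quad \gamma\equiv a_j\alpha \ (\mathrm{mod}\ z^{m_j})\}.
\]
Then $\dim V_j=(m_j-u_j+u)+(k-u-m_j)=k-u_j$, and $\dim(V_j\cap V_1)=k-u-m_j=\max\{0,k-u-u_j\}$.

Suppose that $(\alpha,\gamma)\in V_j\cap V_l$ with $2\le j<l$ and $\alpha\ne0$. Since $m_j\le m_l$, the product $(a_l-a_j)\alpha$ is divisible by $z^{m_j}$. But its order of vanishing at $0$ is at most $(u_j-u)+(m_j-u_j+u-1)=m_j-1$, a contradiction. So the sets $V_j\setminus V_1$ are pairwise disjoint, and equality holds throughout \eqref{eq:union}.
\end{proof}

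\begin{theorem}\label{thm:exact}
Let $k\ge3$, and let $\bm\lambda\in\{0,1\}^{k-1}$ be nonzero. If $q=2$, assume also that $\bm\lambda$ has no two adjacent ones. Then every $[g_q(k,d),k,d]_q$ code $C$ satisfies $A_d(C)\ge E_q(k,\bm\lambda)$. If $s\ge h$, then
\[
e(g_q(k,d),k,q)=E_q(k,\bm\lambda),
\]
and the code constructed in Theorem~\ref{thm:SS} is AFER-optimal.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:class}, every code with these parameters is of SS type. The claims now follow from Theorem~\ref{thm:SS}.
\end{proof}

Theorem~\ref{thm:exact} covers the large lengths in $2^{k-1}-1$ residue classes modulo $v_k$ when $q\ge3$. When $q=2$, it covers those in $F_{k+1}-1$ classes, where $F_1=F_2=1,F_3=2,\dots$ are the Fibonacci numbers.

\begin{example}
Let $q=2$, $k=2h\ge4$ and $\bm\lambda=(1,0,1,\dots,0,1)$. Then $u_j=2j-1$ and $E_2(k,\bm\lambda)=(5\cdot2^{k-2}+1)/3$, whereas \eqref{eq:old} gives $2^{k/2+1}-2$. For $k=10$ and $s\ge5$, an AFER-optimal $[1023s-677,10,512s-341]_2$ code has error coefficient $427$, and \eqref{eq:old} gives $62$.
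\end{example}

\subsection{Binary codes of dimension five}

\begin{theorem}\label{thm:five}
For every integer $s_1\ge1$,
\[
e(31s_1+7,5,2)=4,\qquad e(31s_1+8,5,2)=12,\qquad e(31s_1+9,5,2)=26 .
\]
\end{theorem}
\begin{proof}
By the Griesmer bound, the minimum distances at these lengths are at most $16s_1+2$, $16s_1+3$ and $16s_1+4$.

\textbf{Constructions:} Write messages as $(x_0,x)\in\F_2\times\F_2^4$. Given a set $X$ of nonzero vectors of $\F_2^4$, start from $s_1\cP_5$, remove one copy of the point $(1,0)$, and add the points $(0,y)$ and $(1,y)$ for all $y\in X$. The length is $31s_1-1+2|X|$. Messages with $x_0=1$ have weight $16s_1-1+|X|$. Nonzero messages with $x_0=0$ have weight $16s_1+2|\{y\in X:x\cdot y=1\}|$.

If $X$ consists of the four unit vectors, we get a $[31s_1+7,5,16s_1+2]_2$ code with error coefficient $4$. If $X$ also contains the all-one vector, we get a $[31s_1+9,5,16s_1+4]_2$ code with error coefficient $16+10=26$. Exactly $8+4$ of these $26$ messages have $x_1=1$. So deleting one copy of the point $(0,1,0,0,0)$ gives a $[31s_1+8,5,16s_1+3]_2$ code with error coefficient $12$.

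\textbf{Lower bounds:} Lemma~\ref{lem:span} with $r=1$ shows that the minimum-weight codewords of a $[31s_1+7,5,16s_1+2]_2$ code do not lie in a subcode of dimension $3$. So there are at least $4$ of them.

A $[31s_1+9,5,16s_1+4]_2$ code is a Griesmer code with $\bm\lambda=(0,0,1,1)$. By Lemma~\ref{lem:gap} with $i=0$ and $m=2$, each positive excess is at least $4$. The excesses sum to $16(31s_1+9)-31(16s_1+4)=20$. Hence at most $5$ of them are positive, and the error coefficient is at least $26$.

Finally, extend a $[31s_1+8,5,16s_1+3]_2$ code by a parity coordinate. This gives a code of the kind just considered. The subcode vanishing on the new coordinate has dimension $4$ and effective length at least $g_2(4,16s_1+4)=30s_1+8$. Its excesses therefore sum to at least $8(30s_1+8)-15(16s_1+4)=4$. The excesses of the other $16$ codewords sum to at most $16$, so at least $12$ of these codewords have excess $0$. They come from codewords of weight $16s_1+3$ in the original code.
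\end{proof}

\begin{table}[ht]
\caption{Five-dimensional binary AFER-optimal codes with $s_1\ge1$}\label{tab:five}
\centering
\begin{tabular}{cccc}
\toprule
Parameters & Iterative bound in \cite{GLLMW} & Value stated in \cite{GLLMW} & Theorem~\ref{thm:five}\\
\midrule
$[31s_1+7,5,16s_1+2]_2$ & $4$ & $5$ & $4$\\
$[31s_1+8,5,16s_1+3]_2$ & $11$ & $13$ & $12$\\
$[31s_1+9,5,16s_1+4]_2$ & $25$ & $27$ & $26$\\
\bottomrule
\end{tabular}
\end{table}

\begin{remark}
Table~\ref{tab:five} compares Theorem~\ref{thm:five} with \cite[Table IV]{GLLMW}. The three values stated there are derived by treating every $[31s_1+9,5,16s_1+4]_2$ code as an SS-type code. Our code with error coefficient $26$ is not of this type, since $E_2(5,(0,0,1,1))=27$. It comes from a cone over a configuration of Belov type \cite{Belov}. Griesmer codes beyond the SS and Belov types were already found by Helleseth and van Tilborg \cite{HvT}.
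\end{remark}

\section{Conclusion}\label{sec:end}

For fixed $q$ and $\varepsilon$, and outside a proportion $\varepsilon$ of the lengths, we have shown that the error coefficient of every Griesmer optimal code has order $q^k$. We have also determined $e(n,k,q)$ exactly for large Griesmer lengths with the digit patterns of Theorem~\ref{thm:exact}. Two questions remain open.
\begin{itemize}
\item The constant in Theorem~\ref{thm:almost} is tiny, because the run of zeros required by (R1) usually occurs late. Does (R2) alone imply $A_d(C)\ge cq^k$ for Griesmer optimal codes, with $c>0$ depending only on $q$, $r$, $b$ and $N$?
\item For fixed $j\ge2$ and large $d\equiv2^j\pmod{2^{k-1}}$, as in Proposition~\ref{prop:exception}, how fast does $e(g_2(k,d),k,2)$ grow with $k$?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Griesmer} J.~H. Griesmer, ``A bound for error-correcting codes,'' \emph{IBM J. Res. Develop.}, vol.~4, no.~5, pp.~532--542, 1960.

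\bibitem{SS} G.~Solomon and J.~J. Stiffler, ``Algebraically punctured cyclic codes,'' \emph{Inform. Control}, vol.~8, no.~2, pp.~170--179, 1965.

\bibitem{AM} M.~Abdullah and W.~H. Mow, ``Some new constructions of AFER-optimal binary linear block codes,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1261--1265.

\bibitem{Sole} P.~Sol\'e, Y.~Liu, W.~Cheng, S.~Guilley, and O.~Rioul, ``Linear programming bounds on the kissing number of $q$-ary codes,'' in \emph{Proc. IEEE ITW}, 2021, pp.~1--5.

\bibitem{LLSL} S.~Li, G.~Luo, M.~Shi, and S.~Ling, ``On the error coefficients of asymptotic frame error rate optimal binary linear codes,'' \emph{IEEE Trans. Inf. Theory}, 2025.

\bibitem{GLLMW} C.~Guan, S.~Li, G.~Luo, Z.~Ma, and H.~Wang, ``Lower bounds for error coefficients of Griesmer optimal linear codes via iteration,'' arXiv:2507.05567, 2025.

\bibitem{DM} S.~M. Dodunekov and N.~L. Manev, ``Minimum possible block length of a linear binary code for some distances,'' \emph{Problems Inform. Transmission}, vol.~20, no.~1, pp.~8--14, 1984.

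\bibitem{Ward} H.~N. Ward, ``Divisibility of codes meeting the Griesmer bound,'' \emph{J. Combin. Theory Ser. A}, vol.~83, no.~1, pp.~79--93, 1998.

\bibitem{DZ} H.~Deng and W.~Zhang, ``A proof of Ward's conjecture on Griesmer codes,'' arXiv:2610.29275, 2026.

\bibitem{Zhang} G.~Zhang, ``A hyperplane bound and Ward's divisibility conjecture,'' arXiv:2610.26200, 2026.

\bibitem{HP} W.~C. Huffman and V.~Pless, \emph{Fundamentals of Error-Correcting Codes}. Cambridge University Press, 2003.

\bibitem{MS} R.~J. McEliece and G.~Solomon, ``Modifications of the Griesmer bound,'' \emph{The Telecommunications and Data Acquisition Report}, 1991.

\bibitem{BB} R.~C. Bose and R.~C. Burton, ``A characterization of flat spaces in a finite geometry and the uniqueness of the Hamming and the MacDonald codes,'' \emph{J. Combin. Theory}, vol.~1, pp.~96--104, 1966.

\bibitem{Hel} T.~Helleseth, ``Further classifications of codes meeting the Griesmer bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~2, pp.~395--403, 1984.

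\bibitem{LS} I.~Landjev and L.~Storme, ``A weighted version of a result of Hamada on minihypers and on linear codes meeting the Griesmer bound,'' \emph{Des. Codes Cryptogr.}, vol.~45, no.~1, pp.~123--138, 2007.

\bibitem{LZCL} L.~Lin, G.~Zhang, B.~Chen, and H.~Liu, ``New bounds for linear codes with applications,'' arXiv:2509.03337, 2025.

\bibitem{Ali} M.~Aliabadi, ``Extremal subspace covers in finite vector spaces,'' arXiv:2610.07051, 2026.

\bibitem{SKK} D.~Silva, F.~R. Kschischang, and R.~K\"otter, ``A rank-metric approach to error control in random network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~9, pp.~3951--3967, 2008.

\bibitem{Belov} B.~I. Belov, V.~N. Logachev, and V.~P. Sandimirov, ``Construction of a class of linear binary codes achieving the Varshamov--Griesmer bound,'' \emph{Problemy Peredachi Informatsii}, vol.~10, no.~3, pp.~36--44, 1974.

\bibitem{HvT} T.~Helleseth and H.~C.~A. van Tilborg, ``A new class of codes meeting the Griesmer bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~27, no.~5, pp.~548--555, 1981.

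\end{thebibliography}

\end{document}
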